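\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Linear-Quadratic Stackelberg Mean Field Games and Teams with Coupled Dynamics and Multiplicative Noise: A Solvability Criterion for Every Finite Population}
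\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study open-loop linear-quadratic Stackelberg games with one leader and any finite number of followers. Each player observes only its own initial state and its own Brownian motion, and all of these are independent. The followers may be heterogeneous, every state may enter every drift and diffusion, and each control may enter its owner's diffusion. The coefficients are deterministic and continuous, the state weights are positive semidefinite, and the control weights are positive definite. We prove that the non-cooperative problem is well posed if and only if one determinant, computed from globally solvable ordinary differential equations, is nonzero. The cooperative problem is always well posed. All exact decentralized equilibria are obtained from one deterministic linear boundary value problem. This remains true when the determinant vanishes, if ties among the followers' responses are broken in the leader's favour. For exchangeable mean field (MF) systems, the size of the equations for the determinant and for the symmetric equilibrium is bounded independently of the population size. If in addition the followers' noises are additive, then on each horizon only finitely many population sizes can fail to be well posed.

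\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg game, mean field games, social optima, decentralized control, multiplicative noise, finite population

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 49N70, 49N80, 91A23, 91A65

\section{Introduction}

{\it MF games}, introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe many agents who interact through an aggregate. Their cooperative counterpart belongs to team theory \cite{Radner}. In a {\it Stackelberg game}, a leader commits to a strategy and the other players react to it; see Yong \cite{Yong02} for the stochastic {\it linear-quadratic} (LQ) case.

{\it Stackelberg MF games} combine these features, and they are usually solved through an infinite-population limit. Approximate equilibria were obtained in this way by Moon and Ba\c{s}ar \cite{MB} and by Wang et al.\ \cite{WXZL}. Wang, Zhang and Zhang \cite{WZZ} did so for cooperative followers with MF terms in all drifts and diffusions, and Chen and Shi \cite{CS} for graphon interactions. Such approximations give little information when the population is small.

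A second line of work seeks {\it exact} equilibria within the class of decentralized strategies. Wang, Zhang, Fu and Liang \cite{WZFL} did this for games and teams without a leader. They allow multiplicative noise and also discuss state coupling, and their explicit Nash equilibrium assumes that a Riccati equation is solvable. Si and Shi \cite{SS} treated backward systems. Optimality conditions under other information patterns are given in \cite{CA} for teams and in \cite{SWX} for one leader and one follower.

The closest work is that of Cong, Shi and Wang \cite{CSW}, who added a leader and called the technique {\it de-aggregation}. Their Theorems 3.2, 3.4, 4.2 and 4.4 construct exact Stackelberg-Nash and Stackelberg-team equilibria for identical followers with uncoupled dynamics and additive noise. The construction assumes that several Riccati equations, some of them nonsymmetric, have solutions on the whole horizon. Coupled state equations and multiplicative noise are left there for future research.

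In this paper we treat both extensions together, under the information structure of \cite{CSW}, and we replace the Riccati hypotheses by a necessary and sufficient condition. Two difficulties arise. First, the states are no longer independent, and they contain products of different players' noises. We split the state into its mean, one component for each player and a remainder, and we compute the cost of the remainder exactly. Second, a follower can change the leader's volatility. The random part of the leader's control then affects the followers' incentives, although they never observe its realization. We show that this effect is described by a finite-dimensional Gramian.

Several ingredients are known. The splitting is Hoeffding's projection \cite{Hoeffding}. Separating the mean from the centered part is standard in MF-type control \cite{Yong13}, and decompositions according to who knows which noise are used in decentralized control \cite{LamLes}. For deterministic open-loop Nash games, solvability criteria that do not require a Riccati solution are due to Eisele \cite{Eisele} and Engwerda \cite{Engwerda}. Our determinant is a stochastic, decentralized analogue of Engwerda's invertibility test.

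Under the independence, continuity and sign assumptions (A1)--(A3) below, our contributions are as follows.

$\bullet$ For every finite number $N$ of possibly heterogeneous followers, the Stackelberg-Nash problem is well posed if and only if an explicit determinant $\Delta$ is nonzero. We describe all equilibria, also when $\Delta=0$, with ties broken in the leader's favour (Theorem \ref{main}). The Stackelberg-team problem is always well posed (Theorem \ref{team}).

$\bullet$ The leader's strategy contains a random term that has no counterpart in \cite{CSW}. It can be the only nonzero term (Example \ref{ex1}).

$\bullet$ For exchangeable MF systems, $\Delta$ and the symmetric equilibrium are computed from equations whose size is bounded independently of $N$ (Theorem \ref{sym}). With constant coefficients, all $N$ are well posed outside a countable set of horizons. With additive follower noise, all but finitely many $N$ are well posed on every horizon (Theorem \ref{sizes}), and any finite set of sizes $N\ge2$ can be the exceptional set (Example \ref{ex2}).

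Our results do not contain those of \cite{WZZ}, where the followers observe the leader's noise and the weights may be indefinite.

Section 2 formulates the problems. Section 3 solves the game, first for the followers and then for the leader, and examines the role of $N$. Section 4 treats teams. Section 5 gives examples, and Section 6 concludes.

We write $\|z\|_Q^2=z^\top Qz$, and $\delta_{jl}$ is the Kronecker symbol. For a filtration $\mathcal H$, $L^2_{\mathcal H}(0,T;\R^m)$ is the space of square-integrable progressively measurable processes, and $L^2(0,T;\R^m)$ is the subspace of deterministic ones. A process is {\it centered} if its mean vanishes for almost every $t$. A star on an operator denotes its adjoint. The indices $j,k,l$ range over $0,\dots,N$, and $i,i'$ range over $1,\dots,N$.

\section{Problem formulation}

Player $0$ is the leader and players $1,\dots,N$ are the followers. Player $k$ has state $x_k\in\R^n$ and control $u_k\in\R^m$, and
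\begin{equation}\label{state}
dx_k=\Big[\sum_j(A_{kj}x_j+B_{kj}u_j)+f_k\Big]dt+\Big[\sum_jC_{kj}x_j+H_ku_k+D_k\Big]dW_k,\qquad x_k(0)=\xi_k,
\end{equation}
where the $W_k$ are one-dimensional Brownian motions. Its cost is
\begin{equation}\label{cost}
J_k=\frac12\E\int_0^T\Big[\Big\|\sum_j\Gamma_{kj}x_j-\eta_k\Big\|^2_{Q_k}+\|u_k\|^2_{R_k}\Big]dt .
\end{equation}
Let $\cF^k$ be the augmented filtration generated by $(\xi_k,W_k)$, and let $\cF$ be the one generated by all these pairs. As in \cite{CSW}, player $k$ chooses $u_k$ in $\mathscr U_{d,k}:=L^2_{\cF^k}(0,T;\R^m)$. When the dynamics are coupled, $\cF^k$ is in general not the filtration generated by $x_k$.

We assume the following throughout.

\noindent{\bf (A1)} $\xi_0,\dots,\xi_N,W_0,\dots,W_N$ are mutually independent, and $\E\|\xi_k\|^2<\infty$.

\noindent{\bf (A2)} All coefficients in (\ref{state})--(\ref{cost}) are deterministic and continuous on $[0,T]$.

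\noindent{\bf (A3)} $Q_k(t)\ge0$ and $R_k(t)>0$ for all $k$ and $t$.

The main special case is the {\it MF model}. Here $x^{(N)}=\frac1N\sum_ix_i$, the $\xi_i$ have a common mean $\bar\xi$, and, with coefficients that do not depend on $N$,
\begin{equation}\label{MF}
\left\{
\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+G_0x^{(N)}+f_0]dt+[C_0x_0+H_0u_0+\bar G_0x^{(N)}+D_0]dW_0,\\
dx_i&=[Ax_i+Bu_i+Gx^{(N)}+Fx_0+f]dt+[Cx_i+Hu_i+\bar Gx^{(N)}+\bar Fx_0+D]dW_i,\\
J_0&=\tfrac12\E\textstyle\int_0^T\big[\|x_0-\Gamma_0x^{(N)}-\eta_0\|^2_{Q_0}+\|u_0\|^2_{R_0}\big]dt,\\
J_i&=\tfrac12\E\textstyle\int_0^T\big[\|x_i-\Gamma x^{(N)}-\Gamma_1x_0-\eta\|^2_{Q}+\|u_i\|^2_{R}\big]dt .
\end{aligned}\right.
\end{equation}
The {\it basic model} is (\ref{MF}) with constant matrices and with $G_0,G,F,C_0,H_0,\bar G_0,C,H,\bar G,\bar F$ all zero. This is the model of \cite{CSW}.

\begin{mydef}\label{defN}
A {\rm response} to $u_0\in\mathscr U_{d,0}$ is a family $u^N=(u_1,\dots,u_N)$ in which each $u_i$ minimizes $J_i$ over $\mathscr U_{d,i}$ when the other controls are fixed. Let $\cE$ be the set of pairs $(u_0,u^N)$ such that $u^N$ is a response to $u_0$. A {\rm decentralized Stackelberg-Nash equilibrium} is a minimizer of $J_0$ over $\cE$.
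\end{mydef}

\begin{mydef}
A {\rm decentralized Stackelberg-team equilibrium} is defined in the same way, except that a response is a minimizer of $J_{soc}=\frac1N\sum_iJ_i$ over $\prod_i\mathscr U_{d,i}$.
\end{mydef}

When every $u_0$ has exactly one response, these are the definitions of \cite{CSW}. Otherwise they follow the usual optimistic convention. We consider two problems.

\noindent{\bf (PG)}: Determine the decentralized Stackelberg-Nash equilibria.

\noindent{\bf (PS)}: Determine the decentralized Stackelberg-team equilibria.

Either problem is called {\it well posed} if every $u_0$ has exactly one response and there is exactly one equilibrium.

To absorb the inhomogeneous terms, put $X=(x_0^\top,\dots,x_N^\top,1)^\top\in\R^d$, where $d=(N+1)n+1$. Then (\ref{state})--(\ref{cost}) take the form
\begin{equation}\label{stack}
\begin{gathered}
dX=\Big(\bA X+\sum_j\bB_ju_j\Big)dt+\sum_j(\bC_jX+\bH_ju_j)dW_j,\qquad X(0)=\bar X_0+\sum_j\chi_j,\\
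J_k=\frac12\E\int_0^T\big[\|X\|^2_{\bQ_k}+\|u_k\|^2_{R_k}\big]dt .
\end{gathered}
\end{equation}
Here $\bQ_k\ge0$, $\bar X_0=\E X(0)$, and $\chi_j$ has $\xi_j-\E\xi_j$ in block $j$ and zeros elsewhere. Sections 3.1 and 3.2 apply to any system (\ref{stack}) with continuous coefficients, $\bQ_k\ge0$, $R_k>0$, $\bar X_0\in\R^d$, and centered square-integrable $\cF^j_0$-measurable $\chi_j$.

\section{LQ Stackelberg MF games}

\subsection{MF games for the $N$ followers}

We begin with an identity that will be used several times.

\begin{mylem}\label{cov}
Let $U,V$ be $\cF^l$-adapted solutions of
\[
dU=(A_1U+\alpha)dt+(C_1U+\beta+\sigma)dW_l,\qquad dV=A_2Vdt+(C_2V+\theta)dW_l .
\]
Suppose that $A_1,A_2,C_1,C_2,M$ are continuous deterministic matrices, that $\sigma,\theta\in L^2(0,T;\R^d)$, and that $U(0),V(0),\alpha,\beta$ are square integrable and centered. If
\[
\dot Y+A_2^\top Y+YA_1+C_2^\top YC_1+M=0,\qquad Y(T)=0,
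\]
then
\[
\E\int_0^T\ip{MU}{V}dt=\E\ip{Y(0)U(0)}{V(0)}+\int_0^T\ip{Y\sigma}{\theta}dt+\E\int_0^T\ip{Y\alpha+C_2^\top Y\beta}{V}dt .
\]
\end{mylem}

\begin{proof}
Apply It\^o's formula to $\ip{YU}{V}$ and take expectations. Both $U$ and $V$ are centered, so the terms $\ip{Y(C_1U+\beta)}{\theta}$ and $\ip{Y\sigma}{C_2V}$ have mean zero. The remaining terms give the identity.
\end{proof}

Given admissible controls, write $u_l=\bar u_l+v_l$ with $\bar u_l=\E u_l$. The mean $\bar X=\E X$ satisfies
\begin{equation}\label{mean}
\dot{\bar X}=\bA\bar X+\sum_j\bB_j\bar u_j,\qquad \bar X(0)=\bar X_0 .
\end{equation}
Put $\sigma_l=\bC_l\bar X+\bH_l\bar u_l$, and define the centered $\cF^l$-adapted process $X^l$ by
\begin{equation}\label{Xl}
dX^l=(\bA X^l+\bB_lv_l)dt+(\bC_lX^l+\bH_lv_l+\sigma_l)dW_l,\qquad X^l(0)=\chi_l .
\end{equation}
Define $\Lambda_k$ and $\bQ_{kl}$ by
\begin{equation}\label{Lambda}
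\begin{gathered}
\dot\Lambda_k+\bA^\top\Lambda_k+\Lambda_k\bA+\sum_j\bC_j^\top\Lambda_k\bC_j+\bQ_k=0,\qquad\Lambda_k(T)=0,\\
\bQ_{kl}:=\bQ_k+\sum_{j\ne l}\bC_j^\top\Lambda_k\bC_j .
\end{gathered}
\end{equation}
For the uncontrolled system started from $x$ at time $t$, we have $\|x\|^2_{\Lambda_k(t)}=\E\int_t^T\|X\|^2_{\bQ_k}ds$. Hence $\Lambda_k\ge0$ and $\bQ_{kl}\ge0$.

\begin{mylem}\label{dec}
For all admissible controls and all $k$,
\begin{equation}\label{Jdec}
2J_k=\int_0^T\big[\|\bar X\|^2_{\bQ_k}+\|\bar u_k\|^2_{R_k}\big]dt+\E\int_0^T\Big[\|v_k\|^2_{R_k}+\sum_l\|X^l\|^2_{\bQ_{kl}}\Big]dt .
\end{equation}
\end{mylem}

\begin{proof}
The remainder $\tilde X=X-\bar X-\sum_lX^l$ satisfies
\[
d\tilde X=\bA\tilde Xdt+\sum_j\bC_j\Big(\tilde X+\sum_{l\ne j}X^l\Big)dW_j,\qquad\tilde X(0)=0 .
\]
Fix $l$. For $\varphi\in L^2_{\cF}(0,T;\R^d)$ and $\hat\varphi(s)=\E[\varphi(s)|\cF^l_s]$, one has
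\[
\E\Big[\int_0^t\varphi\,ds\Big|\cF_t^l\Big]=\int_0^t\hat\varphi\,ds,\qquad
\E\Big[\int_0^t\varphi\,dW_j\Big|\cF_t^l\Big]=\delta_{jl}\int_0^t\hat\varphi\,dW_l .
\]
This follows from (A1) for step processes and by approximation in general; compare \cite[Lemma 5.4]{Xiong}. Also $\E[X^j(s)|\cF^l_s]=0$ for $j\ne l$. Therefore $\rho(t)=\E[\tilde X(t)|\cF^l_t]$ solves $d\rho=\bA\rho\,dt+\bC_l\rho\,dW_l$ with $\rho(0)=0$, and so $\rho=0$.

It follows that $\E[ab^\top]=0$ whenever $a$ and $b$ are two different members of the list $\bar X(t),X^0(t),\dots,X^N(t),\tilde X(t)$. In particular,
\[
\E\|X\|^2_{\bQ_k}=\|\bar X\|^2_{\bQ_k}+\sum_l\E\|X^l\|^2_{\bQ_k}+\E\|\tilde X\|^2_{\bQ_k}.
\]
It\^o's formula for $\|\tilde X\|^2_{\Lambda_k}$ and the same orthogonality give
\[
\E\int_0^T\|\tilde X\|^2_{\bQ_k}dt=\sum_j\sum_{l\ne j}\E\int_0^T\|\bC_jX^l\|^2_{\Lambda_k}dt .
\]
Since $\E\|u_k\|^2_{R_k}=\|\bar u_k\|^2_{R_k}+\E\|v_k\|^2_{R_k}$, we obtain (\ref{Jdec}).
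\end{proof}

The only nonlinear matrix equations that we need are the $N+1$ mutually uncoupled Riccati equations
\begin{equation}\label{Ric}
\begin{gathered}
\dot P_k+\bA^\top P_k+P_k\bA+\bC_k^\top P_k\bC_k+\bQ_{kk}-\Theta_k^\top\hat R_k\Theta_k=0,\qquad P_k(T)=0,\\
\hat R_k:=R_k+\bH_k^\top P_k\bH_k,\qquad\Theta_k:=-\hat R_k^{-1}(\bB_k^\top P_k+\bH_k^\top P_k\bC_k).
\end{gathered}
\end{equation}
A stochastic LQ Riccati equation with continuous deterministic coefficients, positive semidefinite state weight and positive definite control weight has a unique positive semidefinite solution on $[0,T]$ \cite[Chapter 6, Theorem 7.2]{YZ}. Thus every $P_k\ge0$ exists. Apply It\^o's formula to $\|X^k\|^2_{P_k}$ and complete the square. Since $X^k$ and $v_k$ are centered and $\sigma_k$ is deterministic,
\begin{equation}\label{square}
\begin{aligned}
\E\int_0^T\big[\|X^k\|^2_{\bQ_{kk}}+\|v_k\|^2_{R_k}\big]dt
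={}&\E\|\chi_k\|^2_{P_k(0)}+\int_0^T\|\sigma_k\|^2_{P_k}dt\\
&+\E\int_0^T\|v_k-\Theta_kX^k\|^2_{\hat R_k}dt .
\end{aligned}
\end{equation}

Let $\mathscr W$ be the Hilbert space of centered processes in $\mathscr U_{d,0}$. Fix a continuous $m\times d$ matrix function $K$, and write
\[
v_0=KX^0+w,\qquad w\in\mathscr W .
\]
We will take $K=0$ for the followers' problem and $K=\Theta_0$ for the leader's problem. Set $K_0=K$, $K_i=\Theta_i$, $\bA_l^c=\bA+\bB_lK_l$ and $\bC_l^c=\bC_l+\bH_lK_l$. Let $Y_{il}$ solve the linear equation
\begin{equation}\label{Y}
\dot Y_{il}+\bA^\top Y_{il}+Y_{il}\bA_l^c+\bC_l^\top Y_{il}\bC_l^c+\bQ_{il}=0,\qquad Y_{il}(T)=0 .
\end{equation}
By (\ref{Ric}), $P_i$ solves (\ref{Y}) with $l=i$, so $Y_{ii}=P_i$.

For $\theta\in L^2(0,T;\R^d)$, let $Z[\theta]$ be the solution of
\begin{equation}\label{Z}
dZ=\bA Zdt+(\bC_0Z+\theta)dW_0,\qquad Z(0)=0 .
\end{equation}
Define a bounded operator $\cL^K:L^2(0,T;\R^{Nd})\to\mathscr W$ by
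\[
\cL^K(\theta_1,\dots,\theta_N)=\sum_iL_i^\top Z[\theta_i],\qquad L_i:=Y_{i0}\bB_0+\bC_0^\top Y_{i0}\bH_0 .
\]
With $(h_1,\dots,h_N)=(\cL^K)^*w$, consider the deterministic equations
\begin{gather}
-\dot p_i=\bA^\top p_i+\bQ_i\bar X+\sum_l\bC_l^\top Y_{il}\sigma_l+\bC_0^\top h_i,\qquad p_i(T)=0,\label{p}\\
\bar u_i=\mathcal U_i\zeta:=-\hat R_i^{-1}(\bB_i^\top p_i+\bH_i^\top P_i\bC_i\bar X),\label{ubar}
\end{gather}
where $p=(p_1,\dots,p_N)$ and $\zeta=(\bar X,p)\in\R^{(N+1)d}$. Under (\ref{ubar}), we have $\sigma_i=\mathcal V_i\zeta:=\bC_i\bar X+\bH_i\mathcal U_i\zeta$. Substituting these expressions and $\sigma_0=\bC_0\bar X+\bH_0\bar u_0$ into (\ref{mean}) and (\ref{p}) gives
\begin{equation}\label{BVP}
\dot\zeta=\cA^K\zeta+\cB^K\bar u_0-\cC^\top(\cL^K)^*w,\qquad\bar X(0)=\bar X_0,\qquad p(T)=0 .
\end{equation}
The continuous matrices in this system are defined by
\begin{align*}
\cA^K\zeta&=\Big(\bA\bar X+\sum_i\bB_i\mathcal U_i\zeta,\ \Big(-\bA^\top p_i-(\bQ_i+\bC_0^\top Y_{i0}\bC_0)\bar X-\sum_{i'}\bC_{i'}^\top Y_{ii'}\mathcal V_{i'}\zeta\Big)_{i=1}^N\Big),\\
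\cB^Ka&=\big(\bB_0a,\ (-\bC_0^\top Y_{i0}\bH_0a)_{i=1}^N\big),\qquad
\cC(\lambda_0,\lambda_1,\dots,\lambda_N)=(\bC_0\lambda_1,\dots,\bC_0\lambda_N).
\end{align*}

\begin{mythm}\label{char}
Assume (A1)--(A3) and fix $K$. A profile $(u_0,u^N)$ belongs to $\cE$ if and only if, for every $i$, $v_i=\Theta_iX^i$ and (\ref{ubar}) holds with $p_i$ given by (\ref{p}). The map $(u_0,u^N)\mapsto(\bar u_0,w,\zeta)$ is an affine bijection from $\cE$ onto the set of solutions of (\ref{BVP}) with $\bar u_0\in L^2(0,T;\R^m)$ and $w\in\mathscr W$.
\end{mythm}

\begin{proof}
With the other controls fixed, $J_i$ is a continuous convex quadratic function of $(\bar u_i,v_i)$. Hence $u_i$ is optimal if and only if both partial derivatives vanish.

Changing $v_i$ alone does not affect $\bar X$, any $\sigma_l$, or any $X^l$ with $l\ne i$. By (\ref{Jdec}) and (\ref{square}), the only term of $2J_i$ that changes is $\E\int_0^T\|v_i-\Theta_iX^i\|^2_{\hat R_i}dt$. Its minimum value $0$ is attained, because the feedback $v_i=\Theta_iX^i$ in (\ref{Xl}) produces a centered admissible process. So the derivative in $v_i$ vanishes if and only if $v_i=\Theta_iX^i$.

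Suppose that this holds for all followers. Then
\begin{equation}\label{closed}
dX^l=(\bA_l^cX^l+\delta_{l0}\bB_0w)dt+(\bC_l^cX^l+\delta_{l0}\bH_0w+\sigma_l)dW_l,\qquad X^l(0)=\chi_l .
\end{equation}
Perturb $\bar u_i$ in a direction $a\in L^2(0,T;\R^m)$, keeping the other means and all the processes $v_l$ fixed. The variations $\delta\bar X$ and $\delta X^l$ start from zero and satisfy
\begin{gather*}
\delta\dot{\bar X}=\bA\,\delta\bar X+\bB_ia,\qquad\delta\sigma_l=\bC_l\,\delta\bar X+\delta_{li}\bH_ia,\\
d\,\delta X^l=\bA\,\delta X^ldt+(\bC_l\,\delta X^l+\delta\sigma_l)dW_l .
\end{gather*}
Lemma \ref{cov}, with $U=X^l$ and $V=\delta X^l$, gives
\[
\E\int_0^T\ip{\bQ_{il}X^l}{\delta X^l}dt=\int_0^T\ip{Y_{il}\sigma_l}{\delta\sigma_l}dt+\delta_{l0}\,\E\int_0^T\ip{L_iw}{Z[\delta\sigma_0]}dt .
\]
By the definition of $h_i$, the last expectation equals $\int_0^T\ip{h_i}{\delta\sigma_0}dt$. Using (\ref{Jdec}), and then integrating by parts with (\ref{p}), we find
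\begin{align*}
\delta J_i&=\int_0^T\Big[\Big\langle\bQ_i\bar X+\sum_l\bC_l^\top Y_{il}\sigma_l+\bC_0^\top h_i,\ \delta\bar X\Big\rangle+\ip{R_i\bar u_i+\bH_i^\top P_i\sigma_i}{a}\Big]dt\\
&=\int_0^T\ip{\bB_i^\top p_i+\bH_i^\top P_i\bC_i\bar X+\hat R_i\bar u_i}{a}dt .
\end{align*}
This vanishes for all $a$ if and only if (\ref{ubar}) holds, which proves the first assertion.

Thus each element of $\cE$ gives a solution of (\ref{BVP}). Conversely, given a solution, define $\bar u_i$ by (\ref{ubar}), define $X^l$ by (\ref{closed}), and put $v_l=K_lX^l+\delta_{l0}w$. The resulting profile satisfies (\ref{mean}), (\ref{Xl}) and (\ref{p}), so it belongs to $\cE$. The two constructions are affine and inverse to each other.
\end{proof}

Now take $K=0$, so that $w=v_0$. Let $\Phi(t,s)$ be the transition matrix of $\cA^0$, and define
\begin{equation}\label{Delta}
\Xi=[I_d,\ 0]\,\Phi(0,T)\begin{bmatrix}I_d\\0\end{bmatrix},\qquad\Delta=\det\Xi .
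\end{equation}

\begin{mythm}\label{foll}
Under (A1)--(A3), the responses to $u_0$ are in affine bijection with the solutions $x=\bar X(T)\in\R^d$ of
\begin{equation}\label{shoot}
\Xi x=b(u_0):=\bar X_0+[I_d,\ 0]\int_0^T\Phi(0,s)\big[\cB^0\bar u_0-\cC^\top(\cL^0)^*v_0\big](s)\,ds .
\end{equation}
If $\Delta\ne0$, every $u_0$ has exactly one response. If $\Delta=0$, every $u_0$ has either no response or infinitely many.
\end{mythm}

\begin{proof}
A solution of the differential equation in (\ref{BVP}) with $p(T)=0$ is determined by $x=\bar X(T)$. By variation of constants, the condition $\bar X(0)=\bar X_0$ is (\ref{shoot}). Now apply Theorem \ref{char}.
\end{proof}

\subsection{Optimal strategy of the leader}

In this subsection $K=\Theta_0$, and we write $\cA,\cB,\cL$ for $\cA^K,\cB^K,\cL^K$. The determinant $\Delta$ is still the one in (\ref{Delta}). We need two more families of linear equations:
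\begin{align}
\dot M_i+(\bA_i^c)^\top M_i+M_i\bA_i^c+(\bC_i^c)^\top M_i\bC_i^c+\bQ_{0i}&=0,&M_i(T)&=0,\label{M}\\
\dot\cG_{ii'}+\bA^\top\cG_{ii'}+\cG_{ii'}\bA+\bC_0^\top\cG_{ii'}\bC_0+L_i\hat R_0^{-1}L_{i'}^\top&=0,&\cG_{ii'}(T)&=0.\label{G}
\end{align}
As for $\Lambda_k$, we have $M_i\ge0$. Let $\cG$ be the block matrix $(\cG_{ii'})$. Define a symmetric matrix $\cQ$ and a matrix $\cS$ by
\[
\ip{\cQ\zeta}{\zeta}=\|\bar X\|^2_{\bQ_0}+\|\bC_0\bar X\|^2_{P_0}+\sum_i\|\mathcal V_i\zeta\|^2_{M_i},\qquad
\cS\zeta=\bH_0^\top P_0\bC_0\bar X .
\]
The Hamiltonian system of the leader is the following deterministic linear problem for $\zeta$ and $\lambda=(\lambda_0,\dots,\lambda_N)\in\R^{(N+1)d}$:
\begin{equation}\label{Ham}
\left\{
\begin{aligned}
\dot\zeta&=(\cA-\cB\hat R_0^{-1}\cS)\zeta-(\cB\hat R_0^{-1}\cB^\top+\cC^\top\cG\cC)\lambda,\\
-\dot\lambda&=(\cQ-\cS^\top\hat R_0^{-1}\cS)\zeta+(\cA-\cB\hat R_0^{-1}\cS)^\top\lambda,\\
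\bar X(0)&=\bar X_0,\quad p(T)=0,\quad\lambda_0(T)=0,\quad\lambda_1(0)=\dots=\lambda_N(0)=0 .
\end{aligned}\right.
\end{equation}
All its coefficients exist on $[0,T]$ under (A1)--(A3). The following is our main result.

\begin{mythm}\label{main}
Assume (A1)--(A3), and let $N\ge1$ and $T>0$ be arbitrary.

(i) Problem {\bf (PG)} is well posed if and only if $\Delta\ne0$.

(ii) Whatever the value of $\Delta$, the following are equivalent: an equilibrium in the sense of Definition \ref{defN} exists; some $u_0$ has a response; system (\ref{Ham}) has a solution. All equilibria have the same leader's strategy.

(iii) The equilibria are exactly the profiles
\begin{equation}\label{eq}
\left\{
\begin{aligned}
u_0^*&=\bar u_0^*+\Theta_0X^0+w^*,\qquad u_i^*=\mathcal U_i\zeta+\Theta_iX^i,\\
\bar u_0^*&=-\hat R_0^{-1}(\cS\zeta+\cB^\top\lambda),\qquad w^*=\hat R_0^{-1}\sum_iL_i^\top Z[\bC_0\lambda_i],
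\end{aligned}\right.
\end{equation}
where $(\zeta,\lambda)$ solves (\ref{Ham}), and the $X^l$ solve (\ref{closed}) with $w=w^*$, $\sigma_0=\bC_0\bar X+\bH_0\bar u_0^*$ and $\sigma_i=\mathcal V_i\zeta$.
\end{mythm}

\begin{proof}
{\it Step 1: the leader's cost on $\cE$.} Take $k=0$ in (\ref{Jdec}). Apply (\ref{square}) to the terms in $X^0$ and $v_0$. Apply Lemma \ref{cov}, with $U=V=X^i$ given by (\ref{closed}), to the terms in $X^i$. With the constant $c_0=\E\|\chi_0\|^2_{P_0(0)}+\sum_i\E\|\chi_i\|^2_{M_i(0)}$, we obtain
\begin{equation}\label{J0}
\begin{aligned}
2J_0-c_0&=\int_0^T\Big[\|\bar X\|^2_{\bQ_0}+\|\bar u_0\|^2_{R_0}+\|\sigma_0\|^2_{P_0}+\sum_i\|\mathcal V_i\zeta\|^2_{M_i}+\E\|w\|^2_{\hat R_0}\Big]dt\\
&=\int_0^T\Big[\ip{\cQ\zeta}{\zeta}+2\ip{\cS\zeta}{\bar u_0}+\|\bar u_0\|^2_{\hat R_0}+\E\|w\|^2_{\hat R_0}\Big]dt .
\end{aligned}
\end{equation}
Let $\mathscr Z=L^2(0,T;\R^m)\times\mathscr W\times\R^{Nd}$. For $z=(\bar u_0,w,\pi)\in\mathscr Z$, let $\zeta$ solve the differential equation in (\ref{BVP}) with $\zeta(0)=(\bar X_0,\pi)$. Denote the right-hand side of (\ref{J0}) by $2\mathcal J(z)$. By Theorem \ref{char}, the equilibria correspond to the minimizers of $\mathcal J$ on the closed affine set $\{z:p(T)=0\}$.

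{\it Step 2: existence and uniqueness.} Suppose that $\cE\ne\emptyset$, and write this affine set as $z^0+\mathscr Z_0$ with $\mathscr Z_0$ a closed subspace. The first line of (\ref{J0}) is a sum of squares. Hence $2\mathcal J(z)=\|\mathcal Tz+g\|^2$, where $\mathcal T$ is a bounded linear map into a Hilbert space, $g$ is a fixed vector, and
\[
\|\mathcal Tz\|^2\ge c\,(\|\bar u_0\|^2+\|w\|^2)\quad\text{for some }c>0 .
\]
Thus $\mathcal T$ is bounded below on $\mathscr Z_1=\{z\in\mathscr Z_0:\pi=0\}$, and $\mathcal T\mathscr Z_1$ is closed. Since $\mathscr Z_1$ has finite codimension in $\mathscr Z_0$, the space $\mathcal T\mathscr Z_0$ is closed as well. The projection theorem now gives a minimizer.

The set $\cE$ is affine, the state term of $J_0$ is convex, and the control term is strictly convex in $u_0$. If two equilibria had different $u_0$, their midpoint would have a smaller cost. So all equilibria have the same $u_0$. Together with Theorem \ref{foll}, this proves (i).

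{\it Step 3: optimality conditions.} By convexity, a feasible $z$ is optimal if and only if $\delta\mathcal J=0$ for every variation with $\delta p(T)=0$. The linear map $\delta z\mapsto\delta p(T)$ takes values in $\R^{Nd}$. So optimality is equivalent to the existence of $\nu\in\R^{Nd}$ such that
\begin{equation}\label{mult}
\delta\mathcal J+\ip{\nu}{\delta p(T)}=0\qquad\text{for all }\delta z\in\mathscr Z .
\end{equation}
Given $\nu$, let $\lambda$ solve
\begin{equation}\label{adj}
-\dot\lambda=\cA^\top\lambda+\cQ\zeta+\cS^\top\bar u_0,\qquad\lambda(T)=(0,\nu).
\end{equation}
Integrating $\frac{d}{dt}\ip{\lambda}{\delta\zeta}$ and using $\delta\zeta(0)=(0,\delta\pi)$, we see that the left-hand side of (\ref{mult}) equals
\[
\sum_i\ip{\lambda_i(0)}{\delta\pi_i}+\int_0^T\ip{\hat R_0\bar u_0+\cS\zeta+\cB^\top\lambda}{\delta\bar u_0}dt+\E\int_0^T\ip{\hat R_0w-\cL\cC\lambda}{\delta w}dt .
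\]
The process $\hat R_0w-\cL\cC\lambda$ belongs to $\mathscr W$. Therefore (\ref{mult}) is equivalent to
\begin{equation}\label{KKT}
\lambda_1(0)=\dots=\lambda_N(0)=0,\qquad\bar u_0=-\hat R_0^{-1}(\cS\zeta+\cB^\top\lambda),\qquad w=\hat R_0^{-1}\cL\cC\lambda .
\end{equation}

{\it Step 4: elimination of the random control.} Let $\theta,\theta'\in L^2(0,T;\R^{Nd})$. Lemma \ref{cov} and (\ref{G}) give
\[
\E\int_0^T\ip{L_i\hat R_0^{-1}L_{i'}^\top Z[\theta_{i'}]}{Z[\theta'_i]}dt=\int_0^T\ip{\cG_{ii'}\theta_{i'}}{\theta_i'}dt .
\]
Summing over $i$ and $i'$ shows that $\cL^*\hat R_0^{-1}\cL$ is pointwise multiplication by $\cG(t)$. The last equation in (\ref{KKT}) therefore implies $\cL^*w=\cG\cC\lambda$. Substituting this and $\bar u_0$ into (\ref{BVP}) and (\ref{adj}) yields (\ref{Ham}).

Conversely, given a solution of (\ref{Ham}), define $\bar u_0$ and $w$ by (\ref{KKT}), and put $\nu=(\lambda_i(T))_{i=1}^N$. Then (\ref{BVP}), (\ref{adj}) and (\ref{KKT}) hold, so the corresponding $z$ is optimal. By Theorem \ref{char}, its profile is (\ref{eq}). This proves (iii), and (ii) follows from (iii) and Step 2.
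\end{proof}

\subsection{Dependence on the population size}

We now consider the MF model (\ref{MF}). The space $\R^d$ is the direct sum of
\[
V_s=\{(y_0,y,\dots,y,c)\}\qquad\text{and}\qquad V_a=\Big\{(0,y_1,\dots,y_N,0):\sum_iy_i=0\Big\}.
\]
We call a response or an equilibrium {\it symmetric} if $\E u_1=\dots=\E u_N$.

\begin{mythm}\label{sym}
Consider the MF model under (A1)--(A3).

(i) The matrix $\Xi$ preserves $V_s$ and $V_a$, and on $V_a$ it multiplies each block by the same $n\times n$ matrix $\Xi_a$. Hence $\Delta=\Delta_s\Delta_a^{N-1}$, where $\Delta_s=\det(\Xi|_{V_s})$ and $\Delta_a=\det\Xi_a$, with $\Delta_a:=1$ if $N=1$.

(ii) If $\Delta_s\ne0$, then every $u_0$ has exactly one symmetric response, and there is exactly one symmetric equilibrium. In it, the control of each follower is generated by a linear stochastic equation of dimension at most $3n$, and that of the leader by one of dimension at most $4n$.

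(iii) The numbers $\Delta_s,\Delta_a$ and the coefficients of this equilibrium are determined by ordinary differential equations whose total dimension is bounded in terms of $n$ alone.
\end{mythm}

\begin{proof}
For a permutation $\tau$ of the followers, put $\tau(0)=0$, and let $O_\tau$ be the orthogonal matrix that moves block $j$ to block $\tau(j)$ and fixes the last coordinate. Then
\begin{equation}\label{equiv}
\begin{gathered}
O_\tau\bA O_\tau^\top=\bA,\qquad O_\tau\bC_jO_\tau^\top=\bC_{\tau(j)},\qquad O_\tau\bQ_jO_\tau^\top=\bQ_{\tau(j)},\\
O_\tau\bB_j=\bB_{\tau(j)},\qquad O_\tau\bH_j=\bH_{\tau(j)},\qquad R_{\tau(j)}=R_j,\qquad O_\tau\bar X_0=\bar X_0 .
\end{gathered}
\end{equation}
By uniqueness for their differential equations, conjugation by $O_\tau$ permutes the indices of $\Lambda_k,P_k,Y_{il},M_i$ and $\cG_{ii'}$. For $Y_{il}$ this holds both for $K=0$ and for $K=\Theta_0$. Moreover $L_{\tau(i)}=O_\tau L_i$ and $Z[O_\tau\theta]=O_\tau Z[\theta]$.

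Let $\tau$ act on $\zeta$ by replacing $\bar X$ with $O_\tau\bar X$ and placing $O_\tau p_i$ in position $\tau(i)$. Let it act on $\lambda$ in the same way. The preceding relations show that this action preserves (\ref{Ham}), and that it preserves the differential equation and each boundary condition of (\ref{BVP}) for fixed $(\bar u_0,w)$. In particular, $\Xi$ commutes with every $O_\tau$, and $b(u_0)\in V_s$.

(i) Since $V_s$ is the common fixed space of the $O_\tau$, it is preserved by $\Xi$. Commutation also forces the follower blocks to have the form $\Xi_{ii'}=\delta_{ii'}\Xi_a+\Xi'$. It forces the blocks $\Xi_{0i}$, and the corresponding blocks of the last row, to be independent of $i$. This gives the stated action on $V_a$.

(ii) If $\Delta_s\ne0$, then (\ref{shoot}) has exactly one solution in $V_s$. The associated $\zeta$ is invariant, so the response is symmetric. Conversely, a symmetric response has $\bar X(T)\in V_s$ by (\ref{mean}). This proves the first claim.

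By Theorem \ref{main}, system (\ref{Ham}) now has a solution. Its average over all $\tau$ is an invariant solution, and this gives a symmetric equilibrium. It is unique, because $u_0^*$ and the symmetric response to $u_0^*$ are unique.

The process $X^i$ is fixed by every $O_\tau$ with $\tau(i)=i$, and its last coordinate is zero. So it lies in a subspace of dimension at most $3n$. The vectors $\bC_0\lambda_i$ are supported in block $0$, and by invariance they coincide. Thus the leader uses only $X^0$ and $Z[\bC_0\lambda_1]$, and each lies in a subspace of $V_s$ of dimension $2n$.

(iii) Each of $\Lambda_k,P_k,Y_{il},M_i,\cG_{ii'}$ is a permuted copy of one whose indices lie in $\{0,1,2\}$. The latter is invariant under all $\tau$ that fix $1$ and $2$. So is the invariant solution of (\ref{Ham}). So are the trajectories that determine $\Xi|_{V_s}$ and $\Xi_a$, whose terminal states can be taken in $V_s$ or of the form $(0,y,-y,0,\dots,0)$.

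The blocks of all these objects carry at most two player indices. The number of orbits of pairs of indices under such $\tau$ is bounded independently of $N$. Keeping one block for each orbit gives a closed system of bounded dimension, in which $N$ appears only in the coefficients.
\end{proof}

\begin{Remark}\label{basic}
In the basic model, the two factors are elementary. For an $n\times n$ matrix $\Psi$, let $\mathfrak d(\Psi)$ be the determinant of the map $\mu(T)\mapsto\mu(0)$ defined by
\begin{equation}\label{small}
\dot\mu=A\mu-BR^{-1}B^\top q,\qquad-\dot q=A^\top q+\Psi\mu,\qquad q(T)=0 .
\end{equation}
The last coordinate and block $0$ of $\bar X$ evolve independently of the followers. When they vanish, the $i$th blocks of $\bar X$ and $p_i$ solve (\ref{small}), with $\Psi=\Psi_s$ on $V_s$ and $\Psi=\Psi_a$ on $V_a$, where
\[
\Psi_s=\Big(I-\frac\Gamma N\Big)^\top Q(I-\Gamma),\qquad\Psi_a=\Big(I-\frac\Gamma N\Big)^\top Q .
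\]
Hence $\Delta_s=e^{-T\,{\rm tr}A_0}\,\mathfrak d(\Psi_s)$, and $\Delta_a=\mathfrak d(\Psi_a)$ for $N\ge2$.

The hypotheses of \cite[Theorem 3.2]{CSW} imply that
\begin{equation}\label{Pi}
\dot\Pi+A^\top\Pi+\Pi A-\Pi BR^{-1}B^\top\Pi+\Psi_s=0,\qquad\Pi(T)=0,
\end{equation}
has a solution on $[0,T]$. In that case $q=\Pi\mu$ in (\ref{small}) with $\Psi=\Psi_s$, so $\mu(0)=0$ forces $\mu=0$. Thus $\Delta_s\ne0$, and Theorem \ref{sym} recovers the existence result of \cite{CSW} without its hypotheses on the leader's Riccati equations. Example \ref{ex2} shows that solvability of (\ref{Pi}) is not necessary either.
\end{Remark}

The next theorem shows that the condition $\Delta\ne0$ rarely fails.

\begin{mythm}\label{sizes}
Assume (A1)--(A3).

(i) Suppose that $A_{kj},B_{kj},C_{kj},H_k,\Gamma_{kj},Q_k,R_k$ are constant, and that the other coefficients are continuous on $[0,\infty)$. Then the horizons $T$ for which {\bf (PG)} is not well posed have no accumulation point in $[0,\infty)$. Hence, in the MF model with constant matrices, {\bf (PG)} is well posed for all $N$ at once whenever $T$ lies outside a countable set.

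(ii) In the MF model with $C=H=\bar G=\bar F=0$, for every $T$, {\bf (PG)} is well posed for all but finitely many $N$.

(iii) In the basic model, fix $Q$ and $\Gamma$. Then {\bf (PG)} is well posed for all $N$, all $T$ and all choices of the other data if and only if $Q(I-\Gamma)+(I-\Gamma)^\top Q\ge0$.
\end{mythm}

\begin{proof}
Call (\ref{stack}) with $X(0)=0$ and $u_0=0$ the homogeneous game. By Theorem \ref{foll}, $\Delta=0$ if and only if this game has a nonzero response. In it the last coordinate of $X$ vanishes, so $f_k,D_k,\eta_k$ play no role.

(i) We may therefore take $f_k=D_k=\eta_k=0$. In the variable $s=T-t$, equations (\ref{Lambda}), (\ref{Ric}), (\ref{Y}) and the equation for $\Phi(T-s,T)$ form an autonomous system whose initial data do not depend on $T$. Its right-hand side is real analytic where all $\hat R_k>0$, and its solution exists and stays in this region for all $s\ge0$. So $\Delta$ is a real analytic function of $T\in[0,\infty)$. It equals $1$ at $T=0$, and hence its zeros do not accumulate. For the last claim, take the union over $N$.

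(ii) For $N=1$, the follower's cost is uniformly convex, so the response is unique. Let $N\ge2$, and take a response in the homogeneous game. Here $\sigma_i=\chi_i=0$, so $X^i=0$ by (\ref{closed}). Thus each $u_i=a_i$ is deterministic. Put $\bar a=\frac1N\sum_ia_i$.

For $a\in L^2(0,T;\R^m)$, let $\mathsf Sa$ be the solution of $\dot y=Ay+Ba$ with $y(0)=0$. Let $\mathsf Ma=(I-\Gamma)y_1-\Gamma_1y_0$, where $y_0(0)=y_1(0)=0$ and
\[
dy_0=(A_0y_0+G_0y_1)dt+(C_0y_0+\bar G_0y_1)dW_0,\qquad dy_1=[(A+G)y_1+Fy_0+Ba]dt .
\]
The operators $\mathsf S$ and $\mathsf M$ map into $L^2_{\cF^0}(0,T;\R^n)$ and do not depend on $N$. By variation of constants, each has the form $a\mapsto\int_0^t\phi(t,s)a(s)ds$ with $\sup_{s\le t}\E\|\phi(t,s)\|^2<\infty$. They are therefore Hilbert--Schmidt, and so compact.

We have $x_i-\Gamma x^{(N)}-\Gamma_1x_0=\mathsf S(a_i-\bar a)+\mathsf M\bar a$. Stationarity of $J_i$ under deterministic variations of $a_i$ gives
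\[
Ra_i+\Big(\frac{N-1}N\mathsf S+\frac1N\mathsf M\Big)^*Q\big[\mathsf S(a_i-\bar a)+\mathsf M\bar a\big]=0 .
\]
Put $\mathsf K=\mathsf S^*Q\mathsf M$. Averaging over $i$, and then subtracting the average, yields
\begin{equation}\label{pencil}
\begin{aligned}
\big[(N-1)(R+\mathsf K)+(R+\mathsf M^*Q\mathsf M)\big]\bar a&=0,\\
\big[(N-1)(R+\mathsf S^*Q\mathsf S)+(R+\mathsf K^*)\big](a_i-\bar a)&=0 .
\end{aligned}
\end{equation}
If the response is nonzero, then either $-1/(N-1)$ is an eigenvalue of $(R+\mathsf M^*Q\mathsf M)^{-1}(R+\mathsf K)$, or $-(N-1)$ is an eigenvalue of $(R+\mathsf S^*Q\mathsf S)^{-1}(R+\mathsf K^*)$. Each of these operators is the identity plus a compact operator, so it has only finitely many negative eigenvalues. Neither depends on $N$, and (ii) follows.

(iii) In the basic model $\mathsf M=(I-\Gamma)\mathsf S$. Under the stated inequality, $\ip{\mathsf Ka}{a}\ge0$ for all $a$. Both operators in (\ref{pencil}) then have positive definite quadratic forms, and so all $a_i$ vanish.

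Conversely, suppose that $\ip{Q(I-\Gamma)y}{y}<0$ for some $y$. Choose $N$ so large that $\kappa:=-\ip{\Psi_sy}{y}>0$. Take $A=0$, $R=I$, $B=[y,0,\dots,0]$ and $T=\pi/(2\sqrt\kappa)$. Then
\[
\mu(t)=y\sin(\sqrt\kappa\,t),\qquad q(t)=\kappa^{-1/2}\Psi_sy\cos(\sqrt\kappa\,t)
\]
solve (\ref{small}) with $\Psi=\Psi_s$. Since $\mu(0)=0$ and $\mu(T)\ne0$, we get $\Delta_s=0$.
\end{proof}

\section{LQ Stackelberg MF teams}

For a differentiable convex team cost, person-by-person optimality is equivalent to team optimality, as in Radner \cite{Radner}. This reduces {\bf (PS)} to Section 3. Let $(\widehat{\bf PG})$ denote the game (\ref{stack}) in which each of $\bQ_1,\dots,\bQ_N$ is replaced by $\bQ_{soc}=\sum_i\bQ_i$.

\begin{mythm}\label{team}
Under (A1)--(A3), Problem {\bf (PS)} is well posed for every $N\ge1$ and every $T>0$. Its equilibrium is given by (\ref{Ham}) and (\ref{eq}), computed for $(\widehat{\bf PG})$. In the MF model, this equilibrium is symmetric and satisfies the dimension bounds of Theorem \ref{sym}.
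\end{mythm}

\begin{proof}
For fixed $u_0$,
\[
NJ_{soc}=\frac12\E\int_0^T\Big[\|X\|^2_{\bQ_{soc}}+\sum_i\|u_i\|^2_{R_i}\Big]dt
\]
is a continuous, uniformly convex quadratic function on $\prod_i\mathscr U_{d,i}$. It has a unique minimizer, which is the only point where all $N$ partial derivatives vanish.

The cost of follower $i$ in $(\widehat{\bf PG})$ differs from $NJ_{soc}$ by terms that do not involve $u_i$. So the responses in {\bf (PS)} and in $(\widehat{\bf PG})$ coincide, and each $u_0$ has exactly one. By Theorem \ref{foll}, the determinant of $(\widehat{\bf PG})$ is nonzero, and Theorem \ref{main} applies. In the MF model, the new weights still satisfy (\ref{equiv}), so the proof of Theorem \ref{sym} applies unchanged.
\end{proof}

\section{Examples}

The first example shows that the term $w^*$ in (\ref{eq}) cannot be omitted.

\begin{example}\label{ex1}
Let $n=m=1$, $x_0(0)=0$ and $x_i(0)=1$, and take
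\begin{gather*}
dx_0=u_0dt+x^{(N)}dW_0,\qquad dx_i=u_idt,\\
J_0=\frac12\E\int_0^T\big[(x^{(N)})^2+u_0^2\big]dt,\qquad J_i=\frac12\E\int_0^T\big[x_0^2+u_i^2\big]dt .
\end{gather*}
The followers have a common state weight, so {\bf (PG)} is well posed by the argument of Theorem \ref{team}. Their response is deterministic, because $\sigma_i=\chi_i=0$. Stationarity shows that all $x_i$ equal the solution $x$ of
\[
N\ddot x=(T-t)x+h,\qquad x(0)=1,\qquad\dot x(T)=0,
\]
where $h$ is defined by $\int_0^Th\theta\,dt=\E\int_0^T(T-t)u_0(t)\big(\int_0^t\theta\,dW_0\big)dt$ for all $\theta\in L^2(0,T;\R)$.

Let $N\ddot\psi=(T-t)\psi+x$ with $\psi(0)=\dot\psi(T)=0$. Integration by parts gives $\int_0^Tx\,\delta x\,dt=\int_0^T\psi\,\delta h\,dt$. The leader's first-order condition is therefore
\[
u_0^*(t)=-(T-t)\int_0^t\psi\,dW_0,\qquad\text{and then}\qquad h(t)=-\tfrac13(T-t)^3\psi(t).
\]
Since $x(0)=1$, the function $\psi$ is not identically zero. So $u_0^*$ is a nonzero centered process. Here $P_0=(T-t)\bQ_0$ and $\Theta_0=0$, so $u_0^*=w^*$.

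The leader's cost does not contain $x_0$, and no deterministic $u_0$ affects the followers. By committing to react to its own noise, the leader changes the cost of the volatility that the followers create.
\end{example}

The next example shows that Theorem \ref{sizes}(ii) is sharp.

\begin{example}\label{ex2}
In the scalar basic model, take $A=f=\eta=0$, $B=Q=1$ and $\Gamma=3/2$. For $N\ge2$, put $\kappa_N=\frac1{2R}\big(1-\frac3{2N}\big)>0$. By Remark \ref{basic},
\[
\Delta_s=e^{-A_0T}\cos(\sqrt{\kappa_N}\,T),\qquad\Delta_a=\cosh(\sqrt{2\kappa_N}\,T).
\]
So {\bf (PG)} is well posed unless $\sqrt{\kappa_N}\,T$ is an odd multiple of $\pi/2$. In contrast, the solution $\Pi(t)=-R\sqrt{\kappa_N}\tan(\sqrt{\kappa_N}(T-t))$ of (\ref{Pi}) exists on $[0,T]$ only if $\sqrt{\kappa_N}\,T<\pi/2$.

Given $T$ and $N_0\ge2$, choose $R$ so that $\sqrt{\kappa_{N_0}}\,T=\pi/2$. The sequence $\kappa_N$ is strictly increasing and $\kappa_N<4\kappa_{N_0}$. Hence $N_0$ is the only size for which {\bf (PG)} is not well posed. Diagonal systems built from such blocks realize every nonempty finite subset of $\{2,3,\dots\}$ as the exceptional set, and Theorem \ref{sizes}(iii) gives the empty set.

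At $N=N_0$, write $\kappa=\kappa_{N_0}$. A response to $u_0$ exists if and only if the problem
\[
\ddot\mu+\kappa\mu=-2\kappa\Gamma_1\E x_0,\qquad\mu(0)=\bar\xi,\qquad\dot\mu(T)=0
\]
for $\mu=\E x^{(N)}$ is solvable, that is, if and only if
\[
\bar\xi+2\sqrt\kappa\,\Gamma_1\int_0^T\E[x_0(t)]\sin(\sqrt\kappa\,t)\,dt=0 .
\]
If $\Gamma_1=0$ and $\bar\xi\ne0$, there is no equilibrium. If $\Gamma_1B_0\ne0$, the leader can meet this condition, and Theorem \ref{main}(ii) gives an equilibrium although $\Delta=0$.
\end{example}

The last example shows that the factor $\Delta_a$ is needed.

\begin{example}\label{ex3}
In the scalar basic model, take $N\ge2$, $A=0$, $B=Q=R=1$, $\Gamma=2N$ and $T=\pi/2$. The Riccati equations for $P_N$ and $\Pi_N$ in \cite{CSW} have the positive weights $1$ and $2N-1$, so the hypotheses of \cite[Theorem 3.2]{CSW} hold. However, $\Psi_a=-1$ and $\Delta_a=\cos T=0$.

Indeed, adding $c_i\cos t$ to each $u_i$, with $\sum_ic_i=0$, turns any response into another one. The uniqueness assertion of that theorem must therefore be read within the class of symmetric responses, where it follows from Theorem \ref{sym}(ii).
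\end{example}

\section{Conclusions}

Under (A1)--(A3), and with each player observing only its own initial state and noise, we have characterized the exact decentralized equilibria of finite LQ Stackelberg games and teams with coupled dynamics and multiplicative noise. The team problem is always well posed. The game is well posed precisely when $\Delta\ne0$. In both cases the strategies come from one deterministic linear boundary value problem.

Our arguments do not cover followers who observe the leader's noise, or controls that enter another player's diffusion. We also do not know whether Theorem \ref{sizes}(ii) remains true on every horizon when the followers' noises are multiplicative.

\end{document}
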